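\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Short Proof of the Regret Bound for Optimism-Based Regulation of Linear-Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faradonbeh, Tewari, and Michailidis proposed an optimism-based policy for stabilizable linear-quadratic systems with sub-Weibull noise of exponent $\alpha$. Their main theorem bounds its regret by $\widetilde{\mathcal O}\big(T^{1/2}(-\log\delta)^{1/2+2/\alpha}\big)$, with probability at least $1-6\delta$.

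We give a short, self-contained proof. One martingale inequality supplies the concentration estimates, and the rest is linear algebra. The errors that the optimistic models make on the applied feedbacks form a matrix of bounded rank, and one poor feedback would force this matrix to have a larger rank. The argument bypasses an unjustified step of the original proof. It also bounds the excess cost of every episode's feedback, and it covers all horizons at once.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsider} the Linear-Quadratic (LQ) system with state $x(t)\in\R^p$, input $u(t)\in\R^r$, noise $w(t)$, and cost $c_t$, given for $t\ge0$ by
\begin{align}
x(t+1)&=A_0x(t)+B_0u(t)+w(t+1),\\
c_t&=x(t)'Qx(t)+u(t)'Ru(t).
\end{align}
The matrices $Q,R$ are known and positive definite, whereas $A_0,B_0$ must be learned while the system runs. A policy is judged by its regret, the total cost it pays in excess of the optimal average cost.

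Under \emph{Optimism in the Face of Uncertainty} (OFU), one applies the optimal feedback of the cheapest model that is consistent with the data. The asymptotic theory is developed in \cite{campi,bittanti}, and a regret of order $T^{1/2}$ was first obtained in \cite{abbasi}. Faradonbeh, Tewari, and Michailidis \cite{ftm} treat stabilizable systems with heavy-tailed noise. Their policy estimates only closed-loop matrices, over episodes of geometrically growing length. The proof of their regret bound \cite[Theorem~2]{ftm} uses more than a dozen lemmas, in three groups:
\begin{enumerate}
\item Matrix Bernstein and Azuma inequalities give the confidence sets.
\item The regret is split into four terms, which are bounded separately.
\item For the last term, the determinant of the joint state-input covariance matrix is claimed to grow by a bounded factor per episode, on average. This rests on a compactness argument for the convergence of the feedbacks, and on a perturbation analysis of Lyapunov and Riccati equations.
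\end{enumerate}
The third group contains a gap. The proof of \cite[Lemma~16]{ftm} cancels the determinants of two normalized $(p+r)\times(p+r)$ covariance matrices in the limit. If the feedbacks converge, the limiting matrices have rank $p$, so both determinants tend to zero and the cancellation is not justified.

Later optimistic regulators \cite{cohen,abeille,lale,bartos} follow \cite{abbasi} in making the doubling of this determinant the trigger for a new episode, and they assume sub-Gaussian noise. Certainty equivalence methods \cite{mania,simchowitz} inject exploratory noise instead. These analyses rely on features that the policy of \cite{ftm} lacks, and we know of no other proof for that policy.

This work proves the theorem in two steps. First, one recursion for the empirical covariance of an episode yields both its confidence set and its cost. Second, a rank argument bounds the excess average cost of each feedback. Summing over the episodes then gives the regret. The four-term decomposition and the whole third group disappear. Apart from the textbook solution of the LQ problem, we quote only Azuma's inequality for vectors \cite{pinelis}.

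Several ingredients are known. The covariance recursion and the truncation level come from \cite{ftm}. Lemma~\ref{identity} is a form of the classical completion of squares; see \cite{fazel,ftm2} for related identities. The low rank of the matrix of model errors is the \emph{Bellman rank} of \cite{jiang}, see also \cite{du}. Those works, like \cite{russo}, use low dimension to limit the number of optimistic mistakes. Lower bounds on the rank of perturbed matrices are also a standard tool \cite{alon}. However, the usual counting allows logarithmically many poor episodes, which is useless here because there are only logarithmically many episodes in all. What we add is the pair of estimates \eqref{below}, \eqref{mono}. They make the rank argument independent of scale, so that it applies to a fixed number of consecutive episodes.

Section~\ref{formulation} sets up the problem, and Section~\ref{identification} studies a single episode. Section~\ref{policy} recalls the policy and proves the regret bound. The proofs of two elementary lemmas are in the appendices.

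We write $A'$ for the transpose, $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Further, $\|A\|_{\infty\to2}=\sup\{\|Av\|:\|v\|_\infty\le1\}\ge\|A\|$. A square matrix is stable if its spectral radius is less than one. Statements of \cite{ftm} are numbered as in its arXiv version.

\section{Problem Formulation}\label{formulation}
The initial state is fixed, and the noise is adapted to a filtration $\{\mathcal F_t\}$. Let $\E_t$ and $\PP_t$ denote expectation and probability given $\mathcal F_t$. The following assumption includes the independent noise of \cite{ftm}.

\begin{assum}[Sub-Weibull noise]\label{noise}
There are $b_1,b_2,\alpha>0$ and a matrix $C$ with smallest eigenvalue $\lambda>0$, such that for all $t\ge1$, $1\le j\le p$, and $y>0$,
\[
\E_{t-1}[w(t)]=0,\qquad \E_{t-1}[w(t)w(t)']=C,\qquad \PP_{t-1}\big(|w_j(t)|>y\big)\le b_1e^{-y^\alpha/b_2}.
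\]
\end{assum}

Let $q=p+r$. A parameter $\theta=[A,B]\in\R^{p\times q}$ is \emph{stabilizable} if $A+BL$ is stable for some $L$. In that case the Riccati equation
\begin{equation}\label{riccati}
K=Q+A'KA-A'KB(R+B'KB)^{-1}B'KA
\end{equation}
has a unique positive semidefinite solution $K(\theta)$ \cite{bertsekas,lancaster}. With $H(\theta)=R+B'K(\theta)B$, the optimal feedback and the optimal average cost of the system $\theta$ are
\begin{equation}\label{optimal}
L(\theta)=-H(\theta)^{-1}B'K(\theta)A,\qquad \J^\star(\theta)=\tr\big(K(\theta)C\big).
\end{equation}
The true parameter $\theta_0=[A_0,B_0]$ is stabilizable, and the regret is $\mathcal R(T)=\sum_{t=1}^T[c_t-\J^\star(\theta_0)]$.

\begin{deff}[Cost of a feedback]
If $D=A_0+B_0L$ is stable, let
\[
\widetilde L=\begin{bmatrix}I\\L\end{bmatrix},\qquad \Sigma=\sum_{t\ge0}D^tCD'^t,\qquad \J(L)=\tr\big((Q+L'RL)\Sigma\big).
\]
\end{deff}

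Thus $\J(L)$ is the average cost of $L$ on the true system. The next lemma compares it with the optimal cost of an arbitrary model.

\begin{lem}[Cost identity]\label{identity}
Let $\theta$ be stabilizable, and $K=K(\theta)$. Then $L(\theta)'RL(\theta)\preceq K$. If $A_0+B_0L$ is stable, then
\[
\J(L)-\J^\star(\theta)=\tr\big((L-L(\theta))'H(\theta)(L-L(\theta))\Sigma\big)+\tr\big((\theta_0'K\theta_0-\theta'K\theta)\,\widetilde L\Sigma\widetilde L'\big).
\]
\end{lem}

\section{Closed-Loop Identification}\label{identification}
In this section $x(t+1)=Dx(t)+w(t+1)$ for a fixed stable matrix $D$, and $0<\delta<1/6$. Let $V_n=\sum_{t=0}^{n-1}x(t)x(t)'$, and let $\widehat D_n$ minimize $\sum_{t=0}^{n-1}\|x(t+1)-Mx(t)\|^2$ over $M$. Fix numbers
\begin{equation}\label{etakappa}
\eta\ge\sum_{t\ge0}\|D^t\|_{\infty\to2},\qquad \kappa\ge\max\{1,\|D\|\}.
\end{equation}
The term $t=0$ shows that $\eta\ge\sqrt p$. Following \cite{ftm}, define
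\[
\nu_n=\Big(b_2\log\frac{b_1np}{\delta}\Big)^{1/\alpha},\qquad
\xi_n=\eta\big(\|x(0)\|_\infty+\nu_n\big),\qquad
\beta_n=\frac{16np}{(n-1)\lambda}\,\xi_n^2\nu_n^2\log\frac{2p}{\delta}.
\]
Let $N$ be the least positive integer such that every $n\ge N$ satisfies $b_1np\ge\delta$ and
\begin{gather}
n\ge\frac{1152}{\lambda^2}\,p\,\kappa^2\xi_n^2\nu_n^2\log\frac{4p}{\delta},\label{size}\\
n\ge\frac{72\|C\|+4\lambda}{\lambda^2}\,p\,\nu_n^2\log\frac{4p}{\delta},\qquad n\ge\frac{12}{\lambda}(\kappa^2+1)\xi_n^2.\label{size2}
\end{gather}
These are the conditions defining $N(\lambda/2,\delta)$ in \cite{ftm}. Our proof needs only \eqref{size}; we keep \eqref{size2} to match their policy.

\begin{remark}[Conventions]\label{conventions}
In \cite{ftm}, $\eta$ is a constant $\boldsymbol\eta(D)$ obtained by bounding each term of the series in \eqref{etakappa} through the Jordan form of $D$, so it is admissible. We allow any upper bound, since an adaptive policy does not know $D$. Also, \cite{ftm} has $\|D\|$ in place of $\kappa$ and asks only that $N$ be large enough; our $N$ is one such choice. A regret bound needs some upper limit on $N$, and any fixed multiple of ours would do. Some floor on $\kappa$ is needed too: with $\kappa=\|D\|=0$, part (a) below can fail with probability close to one (Appendix~\ref{appA}).
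\end{remark}

\begin{thm}[One episode]\label{episode}
If $n\ge N+1$, then with probability at least $1-7\delta/2$ all of the following hold:
\begin{itemize}
\item[(a)] $V_n\succeq\frac12(n-1)\lambda I$, and $\|V_n^{1/2}(\widehat D_n-D)'\|^2\le\beta_n$.
\item[(b)] $V_k\preceq k\Sigma+10\kappa\eta^2\xi_n^2\sqrt{k\log(8n/\delta)}\,I$ for all $1\le k\le n$.
\item[(c)] $\|x(n)\|\le\frac12\|x(0)\|+\eta\nu_n$.
\end{itemize}
\end{thm}

\begin{proof}[\bf Proof]
Write $\nu=\nu_n$, $\xi=\xi_n$, and $\sigma=\sqrt p\,\xi\nu$. Since $\xi\ge\sqrt p\,\nu$, we have $p\nu^2\le\sigma\le\xi^2$.

\emph{Truncation.} Let $\chi_t$ be the indicator of $\|w(t)\|_\infty\le\nu$. For $s\ge n$, Assumption~\ref{noise} gives $\PP_{t-1}(\|w(t)\|_\infty>\nu_s)\le\delta/s$, while \eqref{size} and $\xi_s\ge\sqrt p\,\nu_s$ give $p\nu_s^2\le\lambda\sqrt s/32$. Splitting the tail at the levels $\nu_s$ with $s=4^jn$, we get
\[
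\E_{t-1}\big[\|w(t)\|^2(1-\chi_t)\big]\le\sum_{j\ge0}\frac{\lambda\sqrt{4^{j+1}n}}{32}\cdot\frac{\delta}{4^jn}\le\frac{\lambda}{8\sqrt n}.
\]
In particular, $\lambda\le\E_{t-1}[w_1(t)^2]\le\nu^2+\lambda/8$. Therefore
\begin{equation}\label{tail}
\lambda\le\frac87\nu^2,\qquad \E_{t-1}\big[\|w(t)\|^2(1-\chi_t)\big]\le\frac{\nu^2}{7\sqrt n}.
\end{equation}
The event $\mathcal W=\{\chi_1\cdots\chi_n=1\}$ has probability at least $1-\delta$. Whenever $\chi_1\cdots\chi_t=1$, unrolling the dynamics gives
\begin{equation}\label{state}
\|x(t)\|\le\|D^tx(0)\|+\eta\nu\le\xi.
\end{equation}
Now $n\|D^n\|\le\sum_{t=1}^n\|D^t\|\|D^{n-t}\|\le\eta^2$, and $n\ge1152\eta^2\nu^4/\lambda^2\ge2\eta^2$ by \eqref{size}, \eqref{tail}. So $\|D^n\|\le1/2$, and (c) holds on $\mathcal W$.

\emph{Concentration.} We use the following form of Azuma's inequality.

\begin{lem}[{\cite[Theorem~3.5]{pinelis}}]\label{azuma}
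Let $X_1,\dots,X_k$ be martingale differences in a Euclidean space, each of norm at most $b$. For $y>0$, with probability at least $1-2e^{-y}$, all their partial sums have norm at most $b\sqrt{2ky}$.
\end{lem}

Let $S_k=\sum_{t=1}^kx(t-1)w(t)'$ and $M_k=\sum_{t=1}^k(w(t)w(t)'-C)$. On $\mathcal W$, these are the partial sums of $Y_t$ and $Z_t-C$, where
\[
Y_t=x(t-1)w(t)'\chi_1\cdots\chi_t,\qquad Z_t=w(t)w(t)'\chi_t.
\]
Both $\|Y_t\|_F$ and $\|Z_t\|_F$ are at most $\sigma$. Since $\E_{t-1}[w(t)\chi_t]=-\E_{t-1}[w(t)(1-\chi_t)]$, and $\|w(t)\|>\nu$ when $\chi_t=0$, \eqref{tail} and \eqref{state} give
\[
\|\E_{t-1}Y_t\|_F\le\frac{\sigma}{7\sqrt n},\qquad \|\E_{t-1}Z_t-C\|_F\le\frac{\sigma}{7\sqrt n}.
\]
Hence $\|Y_t-\E_{t-1}Y_t\|_F\le\sqrt2\,\sigma$. The same holds for $Z_t$, because positive semidefinite matrices have nonnegative inner products. Apply Lemma~\ref{azuma} to both centered sequences. For $k\le n$ and $y\ge1$, it shows that on $\mathcal W$, outside an event of probability at most $4e^{-y}$,
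\begin{equation}\label{conc}
\max_{j\le k}\max\big\{\|S_j\|,\|M_j\|\big\}\le2\sigma\sqrt{ky}+\frac{k\sigma}{7\sqrt n}\le\sigma\sqrt{8ky}.
\end{equation}
We use \eqref{conc} once with $k=n$, $y=\log(2p/\delta)$, and for every $k\le n$ with $y=\log(8n/\delta)$. The total failure probability is at most $\delta+2\delta+\delta/2$.

\emph{The recursion.} Expanding $x(t)x(t)'$ by the dynamics, we obtain
\begin{equation}\label{recursion}
\sum_{t=1}^kx(t)x(t)'=DV_kD'+kC+E_k,\qquad E_k=DS_k+S_k'D'+M_k.
\end{equation}
By \eqref{conc} and \eqref{size},
\[
\|E_{n-1}\|\le3\kappa\sigma\sqrt{8n\log(2p/\delta)}\le n\lambda/4\le(n-1)\lambda/2.
\]
So \eqref{recursion} with $k=n-1$ gives the lower bound on $V_n$. Since $(\widehat D_n-D)'=V_n^{-1}S_n$, we get
\[
\|V_n^{1/2}(\widehat D_n-D)'\|^2\le\frac{2\|S_n\|^2}{(n-1)\lambda}\le\beta_n,
\]
which proves (a). Next, \eqref{recursion} and \eqref{conc} give
\[
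V_k-DV_kD'\preceq kC+E_k+x(0)x(0)'\preceq kC+10\kappa\xi^2\sqrt{k\log(8n/\delta)}\,I.
\]
Multiply by $D^t$ on the left and by $D'^t$ on the right, and sum over $t\ge0$. The left side telescopes to $V_k$, and $\sum_tD^tD'^t\preceq\eta^2I$. This proves (b).
\end{proof}

\section{Analysis of the Adaptive Policy}\label{policy}
The policy of \cite{ftm} starts from a \emph{stabilizing set} $\Omega^{(0)}$. This is a set of stabilizable parameters that contains $\theta_0$, such that $A_0+B_0L(\theta)$ is stable for every $\theta\in\Omega^{(0)}$. Episode $i\ge1$ begins at time $\tau_{i-1}$, where $\tau_0=0$, with the choice of $\theta_i\in\Omega^{(i-1)}$ such that
\begin{equation}\label{ofu}
\J^\star(\theta_i)\le\inf_{\theta\in\Omega^{(i-1)}}\J^\star(\theta)+a_i,\qquad a_i=\gamma^{-i/(2q)}.
\end{equation}
Here $\gamma>1$ is arbitrary. Rule \eqref{ofu} covers both exact minimization and the approximate version in \cite[Remark~1]{ftm}. If $\Omega^{(i-1)}$ is empty, we keep $\theta_i=\theta_{i-1}$.

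Write $L_i=L(\theta_i)$ and $D_i=\theta_0\widetilde L_i$. For episode $i$, the quantities of Section~\ref{identification} are formed from the matrix $D_i$, bounds $\eta_i,\kappa_i$ as in \eqref{etakappa}, the initial state $x(\tau_{i-1})$, and the level $\delta_i=\delta/i^2$. Denote them by $\Sigma_i,\nu^{(i)}_n,\xi^{(i)}_n,\beta^{(i)}_n,N_i$. The length $n_i=\tau_i-\tau_{i-1}$ is $\gamma^{i/q}(N_i+1)$, rounded to an integer in either direction. Thus
\begin{equation}\label{length}
n_i\ge N_i+1,\qquad \gamma^{i/q}N_i\le n_i\le3\gamma^{i/q}N_i.
\end{equation}
All these choices are $\mathcal F_{\tau_{i-1}}$-measurable. With $V^{(i)}$ and $\widehat D^{(i)}$ the empirical covariance and the least-squares estimate of the episode, the confidence set becomes
\begin{equation}\label{update}
\Omega^{(i)}=\Big\{\theta\in\Omega^{(i-1)}:\big\|(V^{(i)})^{1/2}(\theta\widetilde L_i-\widehat D^{(i)})'\big\|^2\le\beta^{(i)}_{n_i}\Big\}.
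\end{equation}

\begin{algorithm}
\caption{Optimistic regulation \cite{ftm}}\label{algo}
\begin{algorithmic}
\State {\bf Inputs}: $\Omega^{(0)}$, $0<\delta<1/6$, $\gamma>1$
\For{$i=1,2,\dots$}
\State Choose $\theta_i$ satisfying \eqref{ofu}
\State Use $u(t)=L_ix(t)$ for $\tau_{i-1}\le t<\tau_i$
\State Form $\Omega^{(i)}$ by \eqref{update}
\EndFor
\end{algorithmic}
\end{algorithm}

The idea of the analysis is as follows. Apply Lemma~\ref{identity} to the feedback $L_i$ and the model $\theta_j$, and arrange the last terms in a matrix indexed by $i,j$. This matrix has bounded rank. By optimism, its diagonal dominates the excess costs. Its entries above the diagonal are small, because later models fit earlier episodes. With exact identification it would be triangular, and only boundedly many diagonal entries could be nonzero. The next lemma is the quantitative version that we need.

\begin{lem}[Low rank]\label{rank}
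Let $F$ be a real $m\times m$ matrix of rank less than $h$, with diagonal entries $d_i\ge0$. Let $\epsilon_1,\dots,\epsilon_m>0$ and $c\ge1$. Suppose that $d_i\le c\epsilon_i$ for $i<h$, and that for all indices with $i<j<i+h$,
\[
\epsilon_i\le c\epsilon_j,\qquad |F_{ij}|\le c\epsilon_i,\qquad |F_{ji}|\le c(d_i+d_j),\qquad d_j\le c(d_i+\epsilon_i).
\]
Then $d_i\le h!\,(4c^3)^h\epsilon_i$ for all $i$.
\end{lem}

\begin{thm}[Regret bound]\label{main}
Let $\Omega^{(0)}$ be bounded. With probability at least $1-6\delta$, Algorithm~\ref{algo} satisfies
\[
\mathcal R(T)\le\rho\,T^{1/2}\Big(\log T\cdot\log\frac T\delta\Big)^{1/2+2/\alpha}\qquad\text{for all }T\ge2.
\]
The factor $\rho$ depends only on $\theta_0,Q,R,C,b_1,b_2,\alpha,\gamma,x(0)$, on $\sup_{\theta\in\Omega^{(0)}}\|\theta\|$, and on the largest of the numbers $\eta_i,\kappa_i$ used up to time $T$.
\end{thm}

Since $\log(T/\delta)\le(1+\log T)(-\log\delta)$, this gives
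\[
\mathcal R(T)\le\widetilde{\mathcal O}\big(T^{1/2}(-\log\delta)^{1/2+2/\alpha}\big),
\]
which is \cite[Theorem~2]{ftm}. There too, the numbers $\boldsymbol\eta(D_i)$ are absorbed in $\widetilde{\mathcal O}$, through $\beta_n$ and the constants called $\rho_3,\rho_5$. The choice $\kappa_i=\max\{1,\|D_i\|\}\le\eta_i$ adds no further dependence. If the policy uses the same prior bounds $\eta,\kappa$ in all episodes, then $\rho$ is a nonrandom constant.

\begin{proof}[\bf Proof]
The noise after the stopping time $\tau_{i-1}$ again satisfies Assumption~\ref{noise}. So Theorem~\ref{episode} applies to episode $i$, conditionally on $\mathcal F_{\tau_{i-1}}$. Its conclusions hold in all episodes, except with probability at most $\frac72\delta\sum_ii^{-2}<6\delta$. We work on this event, and the rest of the proof is deterministic.

Fix $T\ge2$, and define $m$ by $\tau_{m-1}\le T<\tau_m$. All episode indices below are at most $m$. We write $X\lesssim Y$ if $X\le cY$ for a factor $c$ that depends only on the quantities listed in the theorem, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Let
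\[
\epsilon_i=i^{2/\alpha}\gamma^{-i/(2q)}\ge a_i.
\]

\emph{Step 1: the confidence sets.} By Theorem~\ref{episode}(a), $\theta_0$ lies in every $\Omega^{(i)}$. For $j>i$, both $\theta_j$ and $\theta_0$ satisfy the inequality in \eqref{update}. So the lower bound on $V^{(i)}$ gives
\[
\|(\theta_j-\theta_0)\widetilde L_i\|^2\le\frac{8\beta^{(i)}_{n_i}}{(n_i-1)\lambda}\lesssim\frac1{n_i}\big(\xi^{(i)}_{n_i}\nu^{(i)}_{n_i}\big)^2\log\frac{2p}{\delta_i}.
\]
Put $s=3N_i$. Then $\log(b_1sp/\delta_i)\ge1$ and $n_i\le\gamma^{i/q}s$, so that $\nu^{(i)}_{n_i}\le(1+i\log\gamma)^{1/\alpha}\nu^{(i)}_s$, and likewise for $\xi$. By \eqref{size} at $s$, the right side above is therefore $\lesssim i^{4/\alpha}s/n_i$. With \eqref{length}, we get
\begin{equation}\label{radius}
\|(\theta_j-\theta_0)\widetilde L_i\|\lesssim\epsilon_i\qquad(1\le i<j).
\end{equation}

\emph{Step 2: the excess cost of each feedback.} For $i\ge1$, define the excess cost, the degree of optimism, and their sum:
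\[
e_i=\J(L_i)-\J^\star(\theta_0),\qquad g_i=\J^\star(\theta_0)-\J^\star(\theta_i)+a_i,\qquad d_i=e_i+g_i.
\]
The parameter $\theta_0$ and all later $\theta_j$ were candidates in \eqref{ofu}. Hence
\begin{equation}\label{gap}
g_i\ge0,\qquad g_j\le g_i+a_j\le g_i+\epsilon_i\quad(i<j).
\end{equation}
For $j\ge0$ let $K_j=K(\theta_j)$. Since $\lambda\|K_j\|\le\J^\star(\theta_j)\le\J^\star(\theta_0)+1$, we have $\|K_j\|\lesssim1$. Then $\|L_j\|\lesssim1$ by Lemma~\ref{identity}, and $\|H(\theta_j)\|\lesssim1$ because $\Omega^{(0)}$ is bounded. Also $H(\theta_j)\succeq R$ and $\lambda I\preceq\Sigma_i\preceq\eta_i^2\|C\|I$. Consequently,
\[
G_{ij}:=\tr\big((L_i-L_j)'H(\theta_j)(L_i-L_j)\Sigma_i\big)\asymp\|L_i-L_j\|_F^2\qquad(i\ge1,\ j\ge0).
\]
Lemma~\ref{identity} with $\theta=\theta_0$ gives $e_i=G_{i0}$. So $0\le e_i\le d_i\lesssim1$, and the triangle inequality for $L_0,L_i,L_j$ yields
\begin{equation}\label{triangle}
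G_{ij}\lesssim e_i+e_j,\qquad e_j\lesssim e_i+G_{ij}\qquad(i,j\ge1).
\end{equation}
For $i,j\ge1$, Lemma~\ref{identity} with $\theta=\theta_j$ and $L=L_i$ reads
\begin{equation}\label{key}
e_i+g_j=G_{ij}+F_{ij},\qquad F_{ij}:=a_j+\tr\big((\theta_0'K_j\theta_0-\theta_j'K_j\theta_j)\,\widetilde L_i\Sigma_i\widetilde L_i'\big).
\end{equation}
The trace pairs a $q\times q$ matrix that depends only on $j$ with one that depends only on $i$. So $F$ has rank at most $q^2+1$. Its diagonal is $F_{ii}=d_i$, because $G_{ii}=0$. We claim that for $i<j$,
\begin{align}
|F_{ij}|&\lesssim\epsilon_i,\label{above}\\
|F_{ji}|&\lesssim d_i+d_j,\label{below}\\
d_j&\lesssim d_i+\epsilon_i.\label{mono}
\end{align}
For \eqref{above}, put $U=\theta_j\widetilde L_i$, so that $F_{ij}=a_j+\tr\big((D_i'K_jD_i-U'K_jU)\Sigma_i\big)$. All these matrices are bounded, $a_j\le\epsilon_i$, and $\|U-D_i\|\lesssim\epsilon_i$ by \eqref{radius}. For \eqref{below}, combine $|F_{ji}|\le e_j+g_i+G_{ji}$ with \eqref{triangle}. For \eqref{mono}, note that \eqref{gap}, \eqref{key}, and \eqref{above} give
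\[
G_{ij}=e_i+g_j-F_{ij}\lesssim d_i+\epsilon_i.
\]
Thus $e_j\lesssim d_i+\epsilon_i$ by \eqref{triangle}, while $g_j\le d_i+\epsilon_i$ by \eqref{gap}.

Let $h=q^2+2$. For $i<h$ we have $d_i\lesssim1\lesssim\epsilon_i$, and for $i<j<i+h$ we have $\epsilon_i\le\gamma^{h/(2q)}\epsilon_j$. So Lemma~\ref{rank} applies, and
\begin{equation}\label{excess}
\J(L_i)-\J^\star(\theta_0)\le d_i\lesssim\epsilon_i\qquad(1\le i\le m).
\end{equation}

\emph{Step 3: summation.} Let $\Lambda=\log(T/\delta)>1$. Completed episodes have $n_i\le T$. So \eqref{length} gives $\gamma^{(m-1)/q}\le T$, and $m\lesssim\log T$. For $i<m$ we thus have $\nu^{(i)}_{n_i}\lesssim\Lambda^{1/\alpha}$, and iterating Theorem~\ref{episode}(c) gives $\|x(\tau_i)\|\lesssim\Lambda^{1/\alpha}$. Hence, for $i\le m$ and all integers $n\ge1/b_1$,
\[
\nu^{(i)}_n\le\xi^{(i)}_n\lesssim(\Lambda+\log n)^{1/\alpha}.
\]
If $n=y\Lambda^{1+4/\alpha}$ with $y\ge1$, the right sides of \eqref{size}, \eqref{size2} are therefore $\lesssim\Lambda^{1+4/\alpha}(1+\log y)^{4/\alpha}$. They are at most $n$ once $y$ exceeds a constant. It follows that
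\begin{equation}\label{sizes}
N_i\lesssim\Lambda^{1+4/\alpha},\qquad \log(8n_i/\delta_i)\lesssim\Lambda,\qquad \xi^{(i)}_{n_i}\lesssim\Lambda^{1/\alpha}.
\end{equation}
Let $k_i\le n_i$ be the number of times $t\in\{0,\dots,T\}$ in episode $i$. The cost of these steps is $\tr\big((Q+L_i'RL_i)V_{k_i}\big)$, with $V_{k_i}$ formed from that episode. By Theorem~\ref{episode}(b), \eqref{excess}, and \eqref{sizes},
\[
\tr\big((Q+L_i'RL_i)V_{k_i}\big)-k_i\J^\star(\theta_0)\lesssim k_i\epsilon_i+\sqrt{k_i}\,\Lambda^{1/2+2/\alpha}\lesssim\sqrt{k_i}\,m^{2/\alpha}\Lambda^{1/2+2/\alpha}.
\]
The last step uses $\sqrt{k_i}\,\epsilon_i\le\sqrt{3N_i}\,i^{2/\alpha}$, which follows from \eqref{length}. Now sum over $i$, using $\sum_i\sqrt{k_i}\le\sqrt{m(T+1)}$. Dropping the time $t=0$ adds at most $\J^\star(\theta_0)$. We obtain $\mathcal R(T)\lesssim T^{1/2}(m\Lambda)^{1/2+2/\alpha}$, as required.
\end{proof}

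\section{Conclusion}
The regret bound of \cite{ftm} follows from one estimate for a single episode, one cost identity, and the vanishing of one determinant. The proof also gives \eqref{excess}, a guarantee for each feedback that the policy applies.

As in \cite{ftm}, the dependence on the dimension is left inside the constant. The factor produced by Lemma~\ref{rank} is at least exponential in $q^2$. It would be interesting to know whether this policy admits a polynomial dependence, as some policies based on determinant doubling do \cite{cohen,abeille}.

\appendices
\section{Proofs in Sections \ref{formulation}, \ref{identification}}\label{appA}
\begin{proof}[\bf Proof of Lemma \ref{identity}]
Write $H=H(\theta)$. By \eqref{riccati} and \eqref{optimal}, $B'KA=-HL(\theta)$ and $Q+A'KA=K+L(\theta)'HL(\theta)$. So for every $L$,
\[
Q+L'RL+\widetilde L'\theta'K\theta\widetilde L=K+(L-L(\theta))'H(L-L(\theta)).
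\]
Taking $L=L(\theta)$ gives the first claim. For the second, multiply by $\Sigma$ and take traces. Since $\Sigma=C+D\Sigma D'$ with $D=\theta_0\widetilde L$, we have $\tr(K\Sigma)=\J^\star(\theta)+\tr(\theta_0'K\theta_0\widetilde L\Sigma\widetilde L')$, and the identity follows.
\end{proof}

\begin{proof}[\bf Example for Remark \ref{conventions}]
This example is not used in the proofs. Take $p=1$, $D=0$, $x(0)=0$, $\eta=1$, $\kappa=0$, and independent symmetric noise with $\PP(|w(t)|>y)=e^{-y^\alpha}$. Fix $\delta$, and let $z=2/\alpha\to\infty$. Stirling's formula gives $C\sim\sqrt{2\pi z}\,(z/e)^z$, whereas $\sup_n\nu_n^2/n\le(z/e)^z/\delta$. So for large $z$, \eqref{size} and \eqref{size2} hold with $N=1$. At $n=2$, the squared norm in Theorem~\ref{episode}(a) equals $w(2)^2$. But $\PP(w(2)^2\le\beta_2)\le\beta_2^{1/z}\to0$, because $\beta_2=32\,C^{-1}(\log(2/\delta))^{2z+1}$ and $C^{1/z}\to\infty$.
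\end{proof}

\section{Proofs in Section \ref{policy}}
\begin{proof}[\bf Proof of Lemma \ref{rank}]
Let $\mu=\max_id_i/\epsilon_i$ be attained at $i=\ell$. We may assume $\mu>2c^2$, which forces $\ell\ge h$. For the $h$ indices $\ell-h<i\le\ell$, the hypotheses give
\[
\epsilon_i\le c\epsilon_\ell=\frac{c\,d_\ell}{\mu},\qquad d_i\le\mu\epsilon_i\le c\,d_\ell,\qquad d_i\ge\frac{d_\ell}{c}-\epsilon_i\ge\frac{d_\ell}{2c}.
\]
Consider the principal submatrix of $F/d_\ell$ on these indices. Its diagonal entries are at least $1/(2c)$. In absolute value, all its entries are at most $2c^2$, and those above the diagonal are at most $c^2/\mu$. Its determinant is zero, since $F$ has rank less than $h$. In the expansion of this determinant, every permutation other than the identity uses an entry above the diagonal. Therefore
\[
(2c)^{-h}\le h!\,(2c^2)^{h-1}\,\frac{c^2}{\mu},
\]
and so $\mu\le h!\,(4c^3)^h$.
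\end{proof}

\begin{thebibliography}{99}
\bibitem{campi} M.~C. Campi and P.~R. Kumar, ``Adaptive linear quadratic Gaussian control: the cost-biased approach revisited,'' \emph{SIAM J. Control Optim.}, vol.~36, pp.~1890--1907, 1998.

\bibitem{bittanti} S.~Bittanti and M.~C. Campi, ``Adaptive control of linear time invariant systems: the `bet on the best' principle,'' \emph{Commun. Inf. Syst.}, vol.~6, pp.~299--320, 2006.

\bibitem{abbasi} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. COLT}, 2011, pp.~1--26.

\bibitem{ftm} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Optimism-based adaptive regulation of linear-quadratic systems,'' arXiv:1711.07230.

\bibitem{cohen} A.~Cohen, T.~Koren, and Y.~Mansour, ``Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret,'' in \emph{Proc. ICML}, 2019, pp.~1300--1309.

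\bibitem{abeille} M.~Abeille and A.~Lazaric, ``Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation,'' in \emph{Proc. ICML}, 2020, pp.~23--31.

\bibitem{lale} S.~Lale, K.~Azizzadenesheli, B.~Hassibi, and A.~Anandkumar, ``Reinforcement learning with fast stabilization in linear dynamical systems,'' in \emph{Proc. AISTATS}, 2022, pp.~5354--5390.

\bibitem{bartos} M.~Bartos, B.~D. Lee, L.~Treven, A.~Krause, F.~D\"orfler, and M.~N. Zeilinger, ``Optimistic online LQR via intrinsic rewards,'' arXiv:2603.28938, 2026.

\bibitem{mania} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{simchowitz} M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020, pp.~8937--8948.

\bibitem{pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, pp.~1679--1706, 1994; arXiv:1208.2200.

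\bibitem{fazel} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018, pp.~1467--1476.

\bibitem{ftm2} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On adaptive linear-quadratic regulators,'' arXiv:1806.10749.

\bibitem{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire, ``Contextual decision processes with low Bellman rank are PAC-learnable,'' arXiv:1610.09512.

\bibitem{du} S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang, ``Bilinear classes: a structural framework for provable generalization in RL,'' arXiv:2103.10897.

\bibitem{russo} D.~Russo and B.~Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Proc. NeurIPS}, 2013.

\bibitem{alon} N.~Alon, ``Perturbed identity matrices have high rank: proof and applications,'' \emph{Combin. Probab. Comput.}, vol.~18, pp.~3--15, 2009.

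\bibitem{bertsekas} D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control}. Athena Scientific, 1995.

\bibitem{lancaster} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\end{thebibliography}

\end{document}
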